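# Solving log-concave chance-constrained problems at the square-root rate with distance-to-set penalties

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study convex optimization in $n$ variables under a chance constraint whose law is known only through independent scenarios. The law is log-concave, and the constraint is jointly convex in the decision and the uncertainty. The classical way to reach relative accuracy $\varepsilon$ in the risk level $\alpha$ with about $n/(\alpha\varepsilon^2)$ scenarios is to solve a sample problem that is NP-hard in general. We give an algorithm that needs only polynomially many evaluations of truncated distance-to-set penalties, eigendecompositions and convex master programs. Suppose that $\alpha\le1/4$ and that the constraint residual obeys a hazard-rate bound with constant $\kappa$, measured relative to the diameter of the decision set. Then, up to logarithmic factors, $(n\kappa+\sqrt n\,\kappa^2)/(\alpha\varepsilon^2)$ scenarios suffice. With high probability the output is feasible, and its cost is at most the optimal cost at level $(1-\varepsilon)\alpha$, assumed finite, plus a prescribed tolerance. For $\kappa\le\sqrt n$ and small $\varepsilon$, we show that every method needs at least a constant times $\sqrt n\,\kappa/(\alpha\varepsilon^2)$ scenarios. The algorithm learns a single matrix, which both stabilizes the master program and determines how soft the constraints are in each direction.

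**KEYWORDS** Chance constraints; distance-to-set penalties; nonsmooth optimization; sample complexity

**2020 MATHEMATICS SUBJECT CLASSIFICATIONS** 90C15; 90C26; 65K10

## 1. Introduction

Requirements that involve uncertain data are rarely meant to hold in every circumstance. The operator of a reservoir or a battery wants the storage level to remain within bounds, but accepts a small probability of failure. Each possible inflow or demand profile is then a soft constraint, and the actual requirement is that most of these constraints be met. Often the distribution of the profiles is unknown, and observations are much scarcer than computing time.

This leads to the chance-constrained problem

$$v(\alpha):=\min_{x\in X} f(x)\quad\text{s.t.}\quad p(x):=\mathbb P[x\notin K(\xi)]\le\alpha. \tag{1}$$

Here $X\subset\mathbb R^n$ is compact and convex, $f$ is convex, and $K(\xi)$ is the set of decisions that are acceptable in scenario $\xi$. We work under Prékopa's hypotheses [1]: the graph of $K$ is convex and $\xi$ has a log-concave law. Problem (1) is then convex. When the law is known, it can be treated by bundle methods [2]. We assume instead that only independent scenarios are available, and look for $\hat x\in X$ with

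$$p(\hat x)\le\alpha\quad\text{and}\quad f(\hat x)\le v((1-\varepsilon)\alpha)+\texttt{Tol}. \tag{2}$$

Guarantees of this kind are known for the sample problem in which a prescribed fraction of the scenarios is discarded optimally [3,4]. Up to logarithms, $n/(\alpha\varepsilon^2)$ scenarios suffice. Sampling destroys convexity, however, and the sample problem is NP-hard in general, even with right-hand-side uncertainty [5]. Convex approximations [6,7] are tractable, but their conservatism need not vanish as the sample grows. Smoothing and difference-of-convex methods [8–11] come with guarantees of stationarity for the approximate problem. The question is whether the statistical accuracy of the combinatorial model can be obtained by solving only convex subproblems.

Our starting point is the work of van Ackooij and de Oliveira [12]. They express soft constraints by squared distances, access the sets through projections, and observe that the penalties can stabilize the master program. They prove convergence to critical points and name stochastic optimization as a subject for future work. For (1), a natural penalty of this type is

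$$\min\{1,\operatorname{dist}^2(x,K(\xi))/w^2\}. \tag{3}$$

The width $w$ creates a conflict, discussed for a related smoothing in [9]. The bias is of order $w$, while the gradient of (3) has second moment of order $1/w$. With $N$ scenarios, the standard stochastic approximation estimate [13] is therefore of order $w+(wN)^{-1/2}$. At best this is $N^{-1/3}$, which means $\varepsilon^{-3}$ scenarios.

Methods based on function values avoid this conflict, at a price in the dimension. The algorithm of [14] needs values accurate to $\varepsilon/n$. Combined with uniform convergence, it asks for about $n^3/\varepsilon^2$ scenarios at a fixed risk level. The regret bound for unconstrained convex bandits in [15] gives the same order. To our knowledge, no earlier polynomial method for (1) combines the exponent $\varepsilon^{-2}$ with a linear dependence on $n$.

The contributions of this paper are the following.

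- We give an algorithm for minimizing the expectation of bounded, steep, nonconvex penalties whose mean is convex (Theorem 2.4). Its leading error term depends on the *first* moment of the sampled gradients, which stays bounded for (3) as $w\to0$.
- For $\alpha\le1/4$, under Prékopa's hypotheses and a hazard-rate bound $\kappa$ (Assumption 3.1), we obtain (2) with high probability from $\tilde O((n\kappa+\sqrt n\,\kappa^2)/(\alpha\varepsilon^2))$ scenarios, provided that level $(1-\varepsilon)\alpha$ is feasible (Theorem 3.4). The number of operations is polynomial, and no feasible starting point is needed. For bounded $\kappa$, this matches the classical bound for the NP-hard model.
- For $\kappa\le\sqrt n$ and $\varepsilon\le\kappa/(900\sqrt n)$, we prove a lower bound of order $\sqrt n\,\kappa/(\alpha\varepsilon^2)$ (Theorem 4.1). In this range the dependence on $\kappa$, $\alpha$ and $\varepsilon$ is optimal up to logarithms. A factor $\sqrt n$ remains between the two bounds.

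Accumulating quadratic models and controlling them by a log-determinant goes back to the online Newton step [16]. Building lower models from adaptively smoothed losses is an idea from bandit optimization [15,17,18], and [15] is the closest to our method. There, the covariance of the probing points is the inverse of the stabilizing matrix. Here it is the *square* of that inverse. This scaling yields a quadratic lower model that needs no trust region (Lemma 2.1) and the first-moment bound on the noise (Lemma 2.2).

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|d\|_\Lambda^2=\langle d,\Lambda d\rangle$. The positive part of a number or a symmetric matrix $Y$ is $Y_+$. The closed ball is $B(x,r)$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ also hides logarithms. Arithmetic, eigendecompositions and convex master programs are taken to be exact.

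Section 2 presents and analyses the basic algorithm. Section 3 applies it to (1), and Section 4 contains the lower bound.

## 2. Self-stabilizing algorithm for penalties that are convex in the mean

In this section the random penalty may depend on the current iterate, which will be needed in Section 3.

**Assumption 2.1 (Basic requirements):** There are known constants $L,\sigma\ge1$ and $\alpha,r\in(0,1]$, an unknown point $x^*\in X$ and a number $v^*$ such that the following hold.

(a) (*Hard constraints*) The set $X\subset\mathbb R^n$ is compact and convex, with diameter at most one.

(b) (*Random penalties*) For every $x\in X$ we can draw, measurably in $x$, an $L$-Lipschitz random function $\ell_x:\mathbb R^n\to[0,1]$. Its mean $V_x:=\mathbb E\ell_x$ satisfies $V_x(x^*)\le v^*$.

(c) (*Convexity in the mean*) The function $V_x$ is convex on a convex set containing $x^*$ and $B(x,r)$.

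(d) (*Mean variation*) For almost every $y\in B(x,r)$, we have $\mathbb E\|\nabla\ell_x(y)\|\le\sigma(\alpha+V_x(y))$.

The case of interest is $L\gg\sigma$. Gradients will be evaluated only at random points having a density, so they exist almost surely. By Fubini's theorem and dominated convergence, $\mathbb E\nabla\ell_x(y)=\nabla V_x(y)$ for almost every $y$.

Given $\varepsilon\in(0,1/2]$, set

$$\begin{gathered}\vartheta=\frac{\varepsilon\alpha}{12L^2},\qquad \gamma=1+\sqrt{2\log(1/\vartheta)},\qquad \zeta=\sqrt n+\gamma,\\ \eta=\frac{\varepsilon}{60\sigma},\qquad \lambda=\zeta\max\{1/r,\,4\eta L\},\qquad M=\lceil\zeta^2L/\lambda\rceil.\end{gathered} \tag{4}$$

Then $L^2\vartheta\le1/24$ and $\lambda\ge\zeta\ge\gamma\ge3$. Let $\nu$ be the standard Gaussian law on $\mathbb R^n$ conditioned on $\|z\|\le\zeta$.

---

**Algorithm 1** Self-stabilizing algorithm for penalties that are convex in the mean

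Let $x^0\in X$ and an integer $T\ge1$ be given, and set $\Lambda_0=2\lambda I$. For $k=0,\dots,T-1$:

1. (*Oracle call*) Independently draw one penalty $\ell=\ell_{x^k}$ and vectors $z_1,\dots,z_M\sim\nu$. Compute
$$s_j=\nabla\ell(x^k+\Lambda_k^{-1}z_j),\qquad g_k=\frac1M\sum_{j=1}^Ms_j,\qquad H_k=\frac1M\sum_{j=1}^Mz_js_j^\top.$$
2. (*Stabilization*) Set $\tilde\Lambda_k=\Lambda_k+\frac\eta\gamma(H_k+H_k^\top)$. Obtain $\Lambda_{k+1}$ by raising to $\lambda$ all eigenvalues of $\tilde\Lambda_k$ that are below $\lambda$.
3. (*Master program*) Let $x^{k+1}$ solve $\min_{x\in X}\ \eta\langle g_k,x\rangle+\frac12\|x-x^k\|^2_{\Lambda_{k+1}}$.

Return $\hat x=x^k$, with $k$ drawn uniformly from $\{0,\dots,T-1\}$.

---

Each penalty is probed $M$ times, so only $T$ penalties are drawn. The mechanism is as follows. Where the mean is flat, $\Lambda_k$ stays small and the probes spread out, which averages the steep penalty. Where the mean is curved, $\Lambda_k$ grows and the probes contract. The gradient becomes noisier in those directions, but the master program shortens its steps by the matching amount.

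### 2.1. Convergence analysis

We use Gaussian concentration [19]: a $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Hence the event $\|z\|>\zeta$ has Gaussian probability at most $\vartheta$. Moreover, for every matrix $Q$ with $\|Q\|_F\le1$,

$$\mathbb E_\nu(\|Qz\|-\gamma)_+\le\frac1{1-\vartheta}\int_{\gamma-1}^\infty e^{-t^2/2}\,dt\le2\vartheta. \tag{5}$$

In the next three lemmas we fix an iteration, condition on the past, and drop the index $k$. Write $A=\Lambda^{-1}$, $V=V_x$ and $d=x^*-x$. Since $A\preceq I/\lambda$, every probe $x+Az$ lies in $B(x,r)$. Define

$$\bar g=\mathbb Eg=\mathbb E_\nu\nabla V(x+Az),\qquad \bar H=\mathbb EH=\mathbb E_\nu\big[z\nabla V(x+Az)^\top\big],\qquad b=\operatorname{tr}(A\bar H).$$

The first lemma shows that $\bar g$ and $\bar H$ define a quadratic lower model with error controlled by $b$.

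**Lemma 2.1:** *Under Assumption 2.1:*

(i) *$\operatorname{tr}(W\bar H)\ge0$ for every $W\succeq0$ that commutes with $A$. In particular, $b\ge0$.*

(ii) *$\mathbb E_\nu V(x+Az)\le V(x)+b$.*

(iii) *$V(x)+\langle\bar g,d\rangle+\gamma^{-1}\langle d,\bar Hd\rangle\le V(x^*)+2b+\varepsilon\alpha$.*

***Proof:*** For (i), use a common orthonormal eigenbasis of $A$ and $W$. Then
$$\operatorname{tr}(W\bar H)=\sum_jW_{jj}\,\mathbb E_\nu[z_j\,\partial_jV(x+Az)].$$
Let $z'$ be obtained from $z$ by changing the sign of $z_j$. It has the same law as $z$, and $A(z-z')$ is $2A_{jj}z_j$ times the $j$th basis vector. Monotonicity of $\nabla V$ gives $z_j[\partial_jV(x+Az)-\partial_jV(x+Az')]\ge0$. Taking expectations shows that each term in the sum is nonnegative.

Now put $y=x+Az$ and consider the linearization errors
$$e=V(x)-V(y)-\langle\nabla V(y),x-y\rangle,\qquad e^*=V(x^*)-V(y)-\langle\nabla V(y),x^*-y\rangle.$$
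Convexity and Lipschitz continuity give $0\le e\le2L$ and $0\le e^*\le4L$. We have $\mathbb E_\nu e=V(x)-\mathbb E_\nu V(y)+b$. This proves (ii). By Jensen's inequality, it also shows that $\mathbb E_\nu e\le b$.

For (iii), multiply the identity
$$\langle\nabla V(y),d\rangle=V(x^*)-V(x)+e-e^*$$
by $1+t$, where $t=\langle d,z\rangle/\gamma$. Since $\mathbb E_\nu t=0$,
$$\langle\bar g,d\rangle+\gamma^{-1}\langle d,\bar Hd\rangle=V(x^*)-V(x)+\mathbb E_\nu[(1+t)(e-e^*)].$$
Pointwise, $(1+t)(e-e^*)\le2e+(|t|-1)_+(e+e^*)$. As $\|d\|\le1$, we can apply (5) with $Q=d^\top$. The last expectation is thus at most $2b+12L\vartheta\le2b+\varepsilon\alpha$. ■

The next estimate removes the Lipschitz constant $L$ from the noise.

**Lemma 2.2:** *Under Assumption 2.1,*
$$\mathbb E\Big[\|g\|_A^2+\frac{102}{\gamma^2}\|HA^{1/2}\|_F^2\Big]\le60\sigma\,(\alpha+V(x)+b).$$

***Proof:*** Fix the penalty $\ell$. Let $g_\ell$ and $H_\ell$ be the conditional means of $g$ and $H$, and let $m_\ell=\mathbb E_\nu\|\nabla\ell(x+Az)\|$. We first show that

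$$\|Ag_\ell\|\le1,\qquad\|H_\ell A\|_F\le1. \tag{6}$$

Put $u(z)=\ell(x+Az)-\frac12$. Then $|u|\le\frac12$, $\|\nabla u\|\le L$, $Ag_\ell=\mathbb E_\nu\nabla u$ and $H_\ell A=\mathbb E_\nu[z\nabla u^\top]$. For an unconditioned standard Gaussian $z$, integration by parts gives
$$\mathbb E\nabla u=\mathbb E[zu],\qquad\mathbb E[z\nabla u^\top]=\mathbb E[(zz^\top-I)u].$$
By the Cauchy–Schwarz inequality, the first expression has norm at most $1/2$. The second has Frobenius norm at most $1/\sqrt2$, because $\operatorname{Var}\langle z,Qz\rangle\le2\|Q\|_F^2$.

Again by Cauchy–Schwarz, using $\mathbb E\|Q^\top z\|^2=\|Q\|_F^2$, the region $\|z\|>\zeta$ contributes at most $L\sqrt\vartheta\le1/\sqrt{24}$ in norm to either left-hand side. Since $\frac{24}{23}\big(\frac1{\sqrt2}+\frac1{\sqrt{24}}\big)<1$, (6) follows.

Clearly $\|g_\ell\|\le m_\ell$. For $\|Q\|_F\le1$, inequality (5) gives
$$\langle Q,H_\ell\rangle\le\mathbb E_\nu\big[\|Q^\top z\|\,\|\nabla\ell(x+Az)\|\big]\le\gamma m_\ell+2L\vartheta.$$
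Hence $\|H_\ell\|_F\le\gamma m_\ell+\alpha$. Combining these bounds with (6),
$$\|g_\ell\|_A^2=\langle Ag_\ell,g_\ell\rangle\le m_\ell,\qquad\|H_\ell A^{1/2}\|_F^2=\langle H_\ell A,H_\ell\rangle\le\gamma m_\ell+\alpha.$$

It remains to account for the finite number of probes. Both $\|s_j\|_A^2$ and $\|z_js_j^\top A^{1/2}\|_F^2$ are at most $\zeta^2L\|s_j\|/\lambda\le M\|s_j\|$. Averaging $M$ independent terms therefore adds at most $m_\ell$ to either second moment:
$$\mathbb E[\|g\|_A^2\mid\ell]\le2m_\ell,\qquad\mathbb E[\|HA^{1/2}\|_F^2\mid\ell]\le(\gamma+1)m_\ell+\alpha.$$
As $\gamma\ge3$, the expectation in the statement is at most $48\,\mathbb Em_\ell+12\alpha$. Assumption 2.1(d) and Lemma 2.1(ii) give $\mathbb Em_\ell\le\sigma(\alpha+V(x)+b)$, and the claim follows because $\sigma\ge1$. ■

We measure progress by the potential
$$\Psi(x,\Lambda)=\frac12\|x^*-x\|_\Lambda^2-\frac{3\gamma}2\log\det\Lambda+\lambda\big\|(2\lambda\Lambda^{-1}-I)_+\big\|_F^2.$$
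The second term will absorb the model error $b$. The third will absorb the effect of raising eigenvalues.

**Lemma 2.3:** *Let Assumption 2.1 hold, let $(x^+,\Lambda^+)$ be the next iterate, and set $P=(2\lambda A-I)_+$. Then $\|\Lambda^+\|\le\|\Lambda\|+\lambda/2$ and*

$$\begin{aligned}\Psi(x^+,\Lambda^+)-\Psi(x,\Lambda)\le{}&\eta\Big[\langle g,d\rangle+\frac1\gamma\langle d,Hd\rangle-3\operatorname{tr}(AH)\Big]-\frac{8\lambda^2\eta}\gamma\operatorname{tr}(APAH)\\&+\eta^2\Big[\|g\|_A^2+\frac{102}{\gamma^2}\|HA^{1/2}\|_F^2\Big].\end{aligned} \tag{7}$$

***Proof:*** By (4), $\|\tilde\Lambda-\Lambda\|\le2\eta\zeta L\le\lambda/2$, which gives the first assertion. Set $E=A^{1/2}(\tilde\Lambda-\Lambda)A^{1/2}$. Then $\|E\|\le1/2$ and $\Lambda^+\succeq\tilde\Lambda\succeq\Lambda/2$. Since $A\preceq I/\lambda$, we also have

$$\|E\|_F^2\le\frac{4\eta^2}{\gamma^2\lambda}\|HA^{1/2}\|_F^2. \tag{8}$$

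We follow the iteration in three steps.

*From $\Lambda$ to $\tilde\Lambda$.* The first term of $\Psi$ changes by $\frac\eta\gamma\langle d,Hd\rangle$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, the second changes by at most
$$-3\eta\operatorname{tr}(AH)+\tfrac{3\gamma}2\|E\|_F^2.$$
For the third, recall that $\|Y_+\|_F$ is the distance from $Y$ to the negative semidefinite cone. Hence $\|(Y+\Delta)_+\|_F\le\|Y_++\Delta\|_F$. Apply this with $Y=2\lambda A-I$ and
$$\Delta=2\lambda(\tilde\Lambda^{-1}-A)=2\lambda A^{1/2}\big[(I+E)^{-1}-I\big]A^{1/2}.$$
We have $0\preceq P\preceq I$, $(I+E)^{-1}-I\preceq-E+2E^2$ and $\|\Delta\|_F\le4\|E\|_F$. The third term therefore changes by at most
$$2\lambda\langle P,\Delta\rangle+\lambda\|\Delta\|_F^2\le-\frac{8\lambda^2\eta}\gamma\operatorname{tr}(APAH)+(8+16)\lambda\|E\|_F^2.$$
By (8) and $\gamma\le\lambda$, the terms in $\|E\|_F^2$ add up to at most $102\,\eta^2\gamma^{-2}\|HA^{1/2}\|_F^2$.

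*From $\tilde\Lambda$ to $\Lambda^+$.* Raising an eigenvalue $\mu\in(0,\lambda)$ to $\lambda$ increases the first term of $\Psi$ by at most $(\lambda-\mu)/2$. It decreases the second term. It decreases the third by $\lambda[(2\lambda/\mu-1)^2-1]\ge4(\lambda-\mu)$. Thus $\Psi$ does not increase.

*From $x$ to $x^+$.* The point $x^+$ is the projection of $x-\eta(\Lambda^+)^{-1}g$ onto $X$ in the norm $\|\cdot\|_{\Lambda^+}$. Since $x^*\in X$ and $(\Lambda^+)^{-1}\preceq2A$,
$$\tfrac12\|x^*-x^+\|_{\Lambda^+}^2\le\tfrac12\|d\|_{\Lambda^+}^2+\eta\langle g,d\rangle+\eta^2\|g\|_A^2.$$
Adding the three steps gives (7). ■

These lemmas yield the efficiency estimate for Algorithm 1.

**Theorem 2.4:** *Under Assumption 2.1, Algorithm 1 with the parameters (4) satisfies*

$$(1-\varepsilon)\,\mathbb EV_{\hat x}(\hat x)\le v^*+2\varepsilon\alpha+\frac{60\sigma}{\varepsilon T}\Big(\lambda+\frac32\gamma n\log(1+T)\Big). \tag{9}$$

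***Proof:*** Take the conditional expectation in (7). The matrix $APA$ is positive semidefinite and commutes with $A$, so the term containing it is nonpositive by Lemma 2.1(i). By Lemmas 2.1(iii) and 2.2, the expected change of $\Psi$ is at most
$$\eta\,[v^*-V(x)-b+\varepsilon\alpha]+\eta\varepsilon\,[\alpha+V(x)+b]\le\eta\,[v^*+2\varepsilon\alpha-(1-\varepsilon)V(x)].$$
Initially, $\Psi(x^0,\Lambda_0)\le\lambda-\frac32\gamma n\log(2\lambda)$. Lemma 2.3 gives $\Lambda_T\preceq2\lambda(1+T)I$, so $\Psi(x^T,\Lambda_T)\ge-\frac32\gamma n\log(2\lambda(1+T))$. Sum over the iterations and divide by $\eta T$. ■

**Remark 2.1:** Suppose that the penalty does not depend on $x$, has a convex mean on $\mathbb R^n$, and satisfies $\mathbb E\|\nabla\ell\|\le\sigma$. Taking $\alpha=r=1$ gives expected error $O(\varepsilon)$ after $\tilde O(n\sigma/\varepsilon^2+\sqrt nL/\varepsilon)$ draws. The standard stochastic gradient bound under these assumptions is $O(\sigma L/\varepsilon^2)$.

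## 3. Algorithm for chance-constrained optimization under distance-to-set penalties

We now return to problem (1).

**Assumption 3.1 (Basic requirements):** The risk level satisfies $\alpha\in(0,1/4]$, and the following hold.

(a) (*Hard constraints and objective*) The set $X\subset\mathbb R^n$ is nonempty, compact and convex, with diameter at most a known $D>0$. The function $f:\mathbb R^n\to\mathbb R$ is convex.

(b) (*Soft constraints*) The vector $\xi$ has a log-concave law on a convex set $\Xi$, and $K(\xi)=\{x:h(x,\xi)=0\}$. The residual $h:\mathbb R^n\times\Xi\to[0,\infty)$ is measurable, jointly convex, and $1$-Lipschitz in $x$. Its values and subgradients in $x$ are available.

(c) (*Hazard rate*) For a known $\kappa\ge1$, the function $S(x,t):=\mathbb P[h(x,\xi)>t]$ satisfies
$$\alpha+S(x,t)\le e^{\kappa s/D}\big(\alpha+S(x,t+s)\big)\qquad\text{for all }x\in\mathbb R^n\text{ and }t,s\ge0.$$

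If $K$ has nonempty values and a closed convex graph, then $h(x,\xi)=\operatorname{dist}(x,K(\xi))$ is an admissible residual, and each oracle call is one projection. Condition (c) says that on $(0,\infty)$ the residual has a density bounded by $(\kappa/D)(\alpha+S)$. It holds for some $\kappa$ whenever these densities are uniformly bounded. The constant can be small even when there are many constraints.

**Example 3.1:** Consider $q$ inequalities $\langle a_j,x\rangle\ge\xi_j$ with $\|a_j\|\le a$, where $\xi$ is Gaussian with unit variances and arbitrary correlations. Take $h=\max_j(\xi_j-\langle a_j,x\rangle)_+/a$ and $u_0=\sqrt{2\log(q/\alpha)}$. Then (c) holds with $\kappa=\max\{1,aD(1+u_0)\}$, by the following argument of Nazarov [20].

In standard Gaussian coordinates, $\{h\le t\}$ is a polyhedron, and $-\partial_tS/a$ is its Gaussian surface measure. Facets with signed offset greater than $u_0$ contribute at most $qe^{-u_0^2/2}=\alpha$. For any other facet, the outward normal prism has Gaussian measure at least $1/(1+u_0)$ times the surface measure of the facet. These prisms are essentially disjoint and lie outside the polyhedron, so the remaining facets contribute at most $(1+u_0)S$.

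Dividing $x$ and $h$ by $D$, we assume $D=1$ for the rest of this section. Condition (c) then implies that $S(x,\cdot)$ is $\frac54\kappa$-Lipschitz on $[0,\infty)$.

We first minimize $p$ over $X$. The minimum $p^*$ is attained, because $p$ is lower semicontinuous by Fatou's lemma. Given $\varepsilon\in(0,1)$, set

$$\varepsilon_0=\frac\varepsilon{8000},\qquad w=\frac{\varepsilon_0}\kappa,\qquad r=\frac1{160\kappa},\qquad L=\frac4w,\qquad\sigma=20\kappa. \tag{10}$$

For $\tau\ge0$, define
$$\varphi_\tau(y,\xi)=\min\Big\{1,\frac{(h(y,\xi)-\tau)_+^2}{w^2}\Big\},\qquad R_\tau(y)=\mathbb E\varphi_\tau(y,\xi).$$
When $h$ is the distance, this is the penalty (3) for the $\tau$-neighbourhood of $K(\xi)$.

The mean $R_\tau$ need not be convex, and it can be flat where nearly all scenarios are violated. We restore convexity by combining the penalties of two scenarios. We avoid the flat region by enlarging the sets whenever the iterate is far from feasible.

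---

**Algorithm 2** Risk minimization under distance-to-set penalties

1. (*Pilot sample*) Draw $m=\lceil2048\,(n\log(1+640\kappa)+\log32)\rceil$ scenarios. Let $\hat S(x,t)$ be the fraction of them with $h(x,\xi)>t$, and define
$$\tau(x)=\min\{t\ge0:\hat S(x,t+r)\le5/16\}.$$
2. (*Main run*) Return the output of Algorithm 1, run with accuracy $\varepsilon_0$, level $\alpha$, the constants (10), and the penalties
$$\ell_x(y)=\tfrac13\,\varphi_{\tau(x)}(y,\xi)\,\big[1+2\varphi_{\tau(x)}(y,\xi')\big].$$
Here $\xi$ and $\xi'$ are fresh independent scenarios. Take the least $T\ge1$ with
$$T\ge\frac{60\sigma}{\alpha\varepsilon_0^2}\Big(\lambda+\frac32\gamma n\log(1+T)\Big).$$

---

### 3.1. Convergence analysis

We begin with the pilot sample.

**Lemma 3.1:** *Under Assumption 3.1, with probability at least $15/16$,*

$$\min\{p(x),9/32\}\le S(x,\tau(x))\le11/32\qquad\text{for all }x\in X. \tag{11}$$

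***Proof:*** The set $X$ has an $r/2$-net with at most $(1+640\kappa)^n$ points. At each net point $x'$, the Dvoretzky–Kiefer–Wolfowitz inequality [21] gives $\sup_t|\hat S(x',t)-S(x',t)|\le1/64$, except with probability $2e^{-m/2048}$. With probability at least $15/16$, this holds at all net points. Since $h$ is $1$-Lipschitz, we then have, for all $x\in X$ and $t\ge0$,
$$S(x,t+r)\le\hat S(x,t)+\tfrac1{64},\qquad\hat S(x,t+r)\le S(x,t)+\tfrac1{64}.$$
Write $\tau=\tau(x)$. The first inequality gives $S(x,\tau+2r)\le21/64$. Hence $S(x,\tau)\le21/64+\frac52\kappa r=11/32$.

If $\tau=0$, then $S(x,\tau)=p(x)$. If $\tau>0$, the second inequality gives $S(x,t)>19/64$ for $0\le t<\tau$, and continuity gives $S(x,\tau)\ge9/32$. ■

Next we verify the requirements of Section 2. Let $\Phi(R)=(R+2R^2)/3$, so that $V_x=\Phi\circ R_{\tau(x)}$.

**Lemma 3.2:** *Suppose that Assumption 3.1 and (11) hold, and that $p^*\le\alpha$. Then the penalties of Algorithm 2 satisfy Assumption 2.1 with the constants (10), any minimizer $x^*$ of $p$ on $X$, and $v^*=\Phi(p^*)$. Moreover, for all $y$ and all $\tau\ge0$,*

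$$(1-\varepsilon_0)S(y,\tau)-\varepsilon_0\alpha\le R_\tau(y)\le S(y,\tau). \tag{12}$$

***Proof:*** By definition, $S(y,\tau+w)\le R_\tau(y)\le S(y,\tau)$. Assumption 3.1(c) with $s=w$ gives (12). In particular $R_\tau(x^*)\le p^*$, so $V_x(x^*)\le\Phi(p^*)$.

The function $\varphi_\tau(\cdot,\xi)$ is $2/w$-Lipschitz. Where its gradient exists, it vanishes unless $\tau<h\le\tau+w$. Therefore, for almost every $y$,
$$\mathbb E\|\nabla\varphi_\tau(y,\xi)\|\le\frac2w\big[S(y,\tau)-S(y,\tau+w)\big]\le\frac2w(e^{\varepsilon_0}-1)\big(\alpha+R_\tau(y)\big)\le4\kappa\big(\alpha+R_\tau(y)\big).$$
It follows that $R_\tau$ is $5\kappa$-Lipschitz.

Now let $\tau=\tau(x)$. The product rule gives $\|\nabla\ell_x\|\le\|\nabla\varphi_\tau(\cdot,\xi)\|+\frac23\|\nabla\varphi_\tau(\cdot,\xi')\|$. Hence $\ell_x$ is $L$-Lipschitz. Since $R_\tau\le3V_x$, we also get $\mathbb E\|\nabla\ell_x\|\le20\kappa(\alpha+V_x)$.

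It remains to prove convexity. Let $U$ be independent of $\xi$, with density $2t$ on $[0,1]$. Then
$$1-R_\tau(y)=\mathbb P[h(y,\xi)\le\tau+wU].$$
The law of $(\xi,U)$ is log-concave, and the inequality defines a convex set of triples $(y,\xi,U)$. By Prékopa's theorem [1], the measure of the sections of such a set is log-concave in $y$. Thus $u=-\log(1-R_\tau)$ is convex, and so is the set $C=\{R_\tau\le3/8\}$.

With $R=1-e^{-u}$, we have $d\Phi/du=(1+4R)(1-R)/3$. This is positive and nondecreasing for $0\le R\le3/8$. Hence $V_x$ is convex on $C$. Finally, $C$ contains $x^*$, and it contains $B(x,r)$ because $11/32+5\kappa r=3/8$. ■

Define
$$N_0=\frac{n\kappa+\sqrt n\,\kappa^2}{\alpha\varepsilon^2}\,\log^{3/2}\frac{n\kappa}{\alpha\varepsilon}.$$

**Proposition 3.3 (Risk minimization):** *Under Assumption 3.1, Algorithm 2 draws $O(N_0)$ scenarios and performs $O(N_0)$ iterations. Each iteration needs one eigendecomposition, one master program and $\tilde O(n+\sqrt n/\varepsilon)$ calls to the oracle for $h$. If $p^*\le\alpha$, then with probability at least $7/8$,*
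$$p(\hat x)\le p^*+\varepsilon\alpha.$$

***Proof:*** The constants (10) give $\eta L=1/300$, $\lambda=160\kappa\zeta$, $M=\lceil\zeta/(40\varepsilon_0)\rceil$ and $\gamma^2=O(\log(\kappa/(\alpha\varepsilon)))$. Hence $m+2T=O(N_0)$. An iteration makes $m+2M$ oracle calls.

Suppose that $p^*\le\alpha$, and condition on a pilot sample satisfying (11). Put $R=R_{\tau(\hat x)}(\hat x)$. Lemma 3.2, Theorem 2.4 and the choice of $T$ give
$$(1-\varepsilon_0)\,\mathbb E\Phi(R)\le\Phi(p^*)+3\varepsilon_0\alpha.$$
Since $\Phi(p^*)\le\alpha/2$ and $\varepsilon_0\le1/2$, this implies $\mathbb E\Phi(R)\le\Phi(p^*)+7\varepsilon_0\alpha$. As $\Phi$ is convex and $\Phi'(p^*)\ge1/3$, we obtain $\mathbb ER\le p^*+21\varepsilon_0\alpha$.

Let $\tilde p=\min\{p(\hat x),9/32\}$, which is at least $p^*$. By (11) and (12), $(1-\varepsilon_0)\tilde p\le R+\varepsilon_0\alpha$. Hence $\mathbb E[\tilde p-p^*]\le46\varepsilon_0\alpha$. By Markov's inequality, with conditional probability at least $15/16$,
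$$\tilde p\le p^*+736\,\varepsilon_0\alpha\le p^*+\varepsilon\alpha/10<9/32.$$
On this event $p(\hat x)=\tilde p$. Lemma 3.1 completes the proof. ■

Bisection on the cost now gives the main result. Let $f_{\rm low}=\min_Xf$, and let $f_{\rm up}\ge\max_Xf$ be given.

**Theorem 3.4 (Global solution from samples):** *Let Assumption 3.1 hold, let $\varepsilon,\delta\in(0,1)$, and let $J\ge1$ be an integer. Suppose that (1) is feasible at level $(1-\varepsilon)\alpha$. There is a procedure that makes $O(J\log(2J/\delta))$ runs of Algorithm 2 on sublevel sets of $f$ in $X$, draws*
$$O\big(N_0\,J\log(2J/\delta)\big)$$
*scenarios in total, and with probability at least $1-\delta$ returns $\hat x\in X$ such that*
$$p(\hat x)\le\alpha,\qquad f(\hat x)\le v((1-\varepsilon)\alpha)+2^{-J}(f_{\rm up}-f_{\rm low}).$$

***Proof:*** Write $v'=v((1-\varepsilon)\alpha)$ and $k_0=\lceil\log(2(J+1)/\delta)\rceil$. A budget $c\ge f_{\rm low}$ is tested as follows. Make $k_0$ independent runs of Algorithm 2 on $X\cap\{f\le c\}$ with accuracy $\varepsilon/4$. Then draw
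$$m'=\Big\lceil\frac{48}{\alpha\varepsilon^2}\log\frac{2(J+1)k_0}\delta\Big\rceil$$
fresh scenarios, and accept an output if it violates at most a fraction $(1-\varepsilon/2)\alpha$ of them.

If $c\ge v'$, Proposition 3.3 shows that some output has $p\le(1-3\varepsilon/4)\alpha$, except with probability $8^{-k_0}$. By the Chernoff and Bernstein inequalities [19], such an output is rejected with probability at most $e^{-m'\alpha\varepsilon^2/48}$. The same bound holds for the probability of accepting a given output with $p>\alpha$. These estimates hold conditionally on earlier tests. Over $J+1$ tests, with probability at least $1-\delta$, every accepted point is therefore feasible, and every budget $c\ge v'$ produces an accepted point.

Test $f_{\rm up}$ first, and then bisect $[f_{\rm low},f_{\rm up}]$ for $J$ steps. Move the upper end to the midpoint when a point is accepted, and move the lower end otherwise. On the event just described, the lower end never exceeds $v'$. The last accepted point is feasible, and its cost is at most the upper end. The final interval has length $2^{-J}(f_{\rm up}-f_{\rm low})$. The scenario count follows from Proposition 3.3. ■

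## 4. A lower bound on the number of scenarios

The following bound applies to all procedures, regardless of their computing time.

**Theorem 4.1:** *Let $\alpha\in(0,1/4]$, $1\le\kappa\le\sqrt n$ and $0<\varepsilon\le\kappa/(900\sqrt n)$. There are a set $X$, a residual $h$ and a finite family of laws, all satisfying Assumption 3.1 with $f=0$ and $p^*=(1-\varepsilon)\alpha$, with the following property. For any procedure that selects $\hat x\in X$ from*
$$N\le\frac{\sqrt n\,\kappa}{270000\,\alpha\varepsilon^2}$$
*scenarios, one of these laws gives $p(\hat x)>\alpha$ with probability at least $1/7$.*

***Proof:*** We use Assouad's method [22]. Set
$$X=[-1,1]^n,\qquad D=2\sqrt n,\qquad W=\frac{6n^{3/2}}{\alpha\kappa}\ge\frac{6n}\alpha,\qquad\beta=\frac{150\,\varepsilon\sqrt n}\kappa\le\frac16.$$
On $[-W,W]$, consider the densities
$$q_\pm(t)=\frac{1-\beta(\pm t-W+3)_+}Z,\qquad Z=2W-\tfrac92\beta\in[W,2W].$$
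They are concave on this interval, hence log-concave, and take values in $[1/(2Z),1/Z]$.

For $\theta\in\{-1,1\}^n$, let $\xi_0,\dots,\xi_n$ be independent. For $j\ge1$, let $\xi_j$ have density $q_{\theta_j}$. Let $\xi_0$ be uniform on $[-(1-p_0)W,\,p_0W]$, with $p_0\in[0,\alpha]$ chosen below. Define
$$h(x,\xi)=\max\Big\{0,\ \xi_0,\ \max_{1\le j\le n}|\xi_j-x_j|-W+1\Big\}.$$
Assumption 3.1(b) holds. The function $S(x,\cdot)$ is Lipschitz on $[0,\infty)$ with constant $(2n+1)/W\le\alpha\kappa/D$, which gives (c).

For $x\in X$,
$$p(x)=1-(1-p_0)\prod_{j=1}^n\big(1-p_j(x_j)\big),\qquad p_j(x_j)=\mathbb P\big[|\xi_j-x_j|>W-1\big],$$
and $\sum_{j\ge1}p_j\le2n/W\le\alpha/3$. Comparing the density at the two ends of the interval $[x_j-W+1,\,x_j+W-1]$ gives $\theta_jp_j'(x_j)\ge\beta/Z$. Hence $p$ is minimized at $-\theta$. By symmetry the minimum does not depend on $\theta$, and we choose $p_0$ so that it equals $(1-\varepsilon)\alpha$.

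Call coordinate $j$ wrong if $\theta_j\hat x_j\ge0$. A wrong coordinate raises $p_j$ by at least $\beta/(2W)$ above its minimum. Also, $\partial p/\partial p_j\ge1-\alpha-\alpha/3\ge2/3$. If at least $n/8$ coordinates are wrong, then
$$p(\hat x)-p^*\ge\frac{n\beta}{24W}=\frac{150}{144}\,\varepsilon\alpha,$$
and so $p(\hat x)>\alpha$.

The Kullback–Leibler divergence between $q_+$ and $q_-$ is at most $\int(q_+-q_-)^2/q_-\le36\beta^2/W$. The hypothesis on $N$ reads $N\le W/(72\beta^2)$. By Pinsker's inequality, changing one sign of $\theta$ therefore changes the law of the sample by at most $1/2$ in total variation.

For uniformly random $\theta$, each coordinate is thus wrong with probability at least $1/4$. The number of wrong coordinates has mean at least $n/4$ and never exceeds $n$. It is therefore at least $n/8$ with probability at least $1/7$, and some fixed $\theta$ attains this probability. ■

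## 5. Concluding remarks

For jointly convex constraints, log-concave laws, $\alpha\le1/4$ and a bounded hazard-rate constant, polynomially many convex subproblems achieve the classical scenario bound of the combinatorial sample model, up to logarithms. The essential step is to let one learned matrix govern both the stabilization and the softness of the penalties.

Two questions remain open. The first is the factor $\sqrt n$ between Theorems 3.4 and 4.1. The second is whether a polynomial method can remove the polynomial dependence on $\kappa$ while remaining linear in $n$. The constants above were chosen to keep the proofs short, and we have not tested the algorithms numerically.
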